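# NON-ELLIPTICAL COSTS FOR WHICH FREUND'S MODEL SOLVES THE P-MODEL AND KATAOKA'S MODEL OUTSIDE A SHORT INTERVAL OF LEVELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a linear program with normal costs, Freund's exponential utility model solves the P-model and Kataoka's model at every probability level in $(\frac12,1)$. We determine the sets of levels at which this can persist beyond elliptical laws. In each dimension $n\ge2$, and for any open subinterval of $(\frac12,1)$ however short, we construct a non-elliptical log-concave law for which it persists exactly at all levels outside the subinterval. One law serves for all mean vectors and all polytopes not containing the origin. Conversely, persistence in this sense at a dense set of levels forces ellipticity, provided that hyperplanes have probability zero and the moment generating function has an open domain.

AMS Subject Classifications: 90C15, 60E10, 44A12.

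Key Words: Stochastic Linear Programming, Exponential Utility, Elliptical Distributions, Cramér Transform.

## 1. Introduction.

We study the stochastic linear program

$$P0\qquad \text{maximize } \xi^Tx \text{ subject to } x\in X .$$

Here $X\subset R^n$, $n\ge2$, is a polytope with $0\notin X$, and $\xi=c-\eta$, where $c$ is constant and $\eta$ has mean zero. Our standing assumptions are:

(1) the set on which $\Lambda(x)=\log E\exp(\eta^Tx)$ is finite is open; and

(2) every hyperplane has probability zero under the law of $\eta$.

Let $V$ be the covariance matrix of $\eta$ and $\sigma(x)=(x^TVx)^{1/2}$. Four deterministic models will concern us. The first three are labelled as in Kojima and Kaneko [14]:

$$P3(\alpha)\qquad \text{maximize } \alpha c^Tx-\tfrac12x^TVx \text{ subject to } x\in X,$$

$$P4(\beta)\qquad \text{maximize } \Pr\{\xi^Tx\ge\beta\} \text{ subject to } x\in X,$$

$$P5(\gamma)\qquad \text{maximize } \theta \text{ subject to } \Pr\{\xi^Tx\ge\theta\}\ge\gamma,\ x\in X,$$

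$$PF(\alpha)\qquad \text{maximize } c^Tx-\alpha\Lambda(x/\alpha) \text{ subject to } x\in X.$$

They are due to Markowitz [15], Charnes and Cooper [6], Kataoka [13] and Freund [9]. The last maximizes the expectation of $-\exp(-\xi^Tx/\alpha)$, $\alpha>0$; its solutions are required to have finite objective value.

For normal costs, Geoffrion [10] and Kojima and Kaneko [14] solved $P4$ and $P5$ by parametric quadratic programming. It is remarked in [14] that $P3(\alpha)$ is then also Freund's model. The unification can therefore be read in two ways, which differ once normality is dropped.

The mean-variance reading extends to *elliptical* laws, those for which the law of $\eta^Tx/\sigma(x)$ does not depend on $x$ (Embrechts et al. [8]). Chamberlain [5] characterized the laws under which mean and variance determine the distribution of a portfolio.

We take up the other reading, which is attractive because $PF(\alpha)$ is a concave program for every law. It underlies the conservative approximations of Nemirovski and Shapiro [17] and Ahmadi-Javid [1]. For log-concave laws, Brazitikos and Chasapis [4] and Pafis [18] give inequalities between the corresponding Chernoff bounds and true half-space probabilities. Assa et al. [2] study a related one-dimensional matching problem, with expected shortfall in place of the Chernoff bound. Our question is when Freund's model is exact.

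Fix the law of $\eta$. Call a level $\gamma\in(\frac12,1)$ *covered* if at least one of the following holds:

(a) for all $c$ and $X$, some solution of $P5(\gamma)$ solves $PF(\alpha)$ for some $\alpha$;

(b) for all $c$, $X$ and $\beta$ such that $P4(\beta)$ has optimal value $\gamma$, some solution of $P4(\beta)$ solves $PF(\alpha)$ for some $\alpha$.

Call it *fully covered* if both hold with "every solution" in place of "some solution".

The main result is an example (Theorem 6). Given any open interval of levels, there is a non-elliptical law with a symmetric log-concave density for which all other levels are fully covered. At all but finitely many of them the mean-variance model fails on some instance. The law is a small perturbation of a spherical one, and we do not claim that this failure is large. Geometrically, all level sets of its Cramér transform, except those in a thin layer, are floating bodies (see [16] for this notion). We know of no earlier non-elliptical law with an interval of covered levels.

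The omitted interval cannot be dispensed with, since a dense set of covered levels forces ellipticity (Theorem 8). This converse uses all mean vectors and polytopes in all orthants; the sign restriction $x\ge0$ of [14] is not imposed.

Sections 2 and 3 reduce coverage to an identity for quantiles. Section 4 constructs a family of laws on the line satisfying it, and Section 5 realizes them as the marginals of one law on $R^n$. The converse occupies Section 6.

## 2. Some Properties of Freund's Criterion.

Let $Y$ be a real random variable with mean zero and no atoms, such that $K(s)=\log Ee^{sY}$ has an open domain. Write $E_s$ for expectation under the tilted law, whose density relative to the law of $Y$ is $e^{sY-K(s)}$. Then $K$ is analytic, $K''>0$, and $K'$ maps onto the interior of the convex hull of the support of $Y$ (see [3]). For $t=K'(s)$ put

$$I(t)=st-K(s)=\sup_v\,(vt-K(v)),\qquad R(t)=\operatorname{sign}(t)\sqrt{2I(t)} .$$

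Since there are no atoms, $I\to\infty$ at both ends of this interval. Thus $R$ has an increasing inverse $h$, defined on the whole line.

When $Y=\eta^Tx$, $x\ne0$, we write $R_x$ and $h(x,z)$, and denote by $s(x,z)$ the tilt with mean $h(x,z)$.

**Property 1.**

(i) $h(x,z)$ is analytic, $h_z>0$, and $\nabla_xh(x,z)=\nabla\Lambda(s(x,z)x)$.

(ii) For $z>0$, $h(\cdot,z)$ is convex.

Proof: We have $z=s\,(2\int_0^1vK''(vs)\,dv)^{1/2}$. This is analytic in $(x,s)$, with positive derivative in $s$. Hence $s(x,z)$ and $h=x^T\nabla\Lambda(sx)$ are analytic, and $h_z>0$. Differentiating $sh-\Lambda(sx)=z^2/2$ in $x$ gives the gradient. For $z>0$,

$$h(x,z)=\min_{\alpha>0}\{\alpha\Lambda(x/\alpha)+\alpha z^2/2\},$$

and the expression in braces is jointly convex in $(x,\alpha)$. □

## 3. Relationships between Freund's Model $PF(\alpha)$ and the Models $P4(\beta)$ and $P5(\gamma)$ at One Level.

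Let $q_\gamma(x)=\min\{t:\Pr\{\eta^Tx\le t\}\ge\gamma\}$. By (2), $\Pr\{\eta^Tx\le t\}$ is continuous in $(x,t)$ for $x\ne0$. Hence $q_\gamma$ is lower semicontinuous; it is also positively homogeneous. Kataoka's model maximizes $c^Tx-q_\gamma(x)$. In particular, $P4$ and $P5$ always have solutions.

A vector $y$ is a *proximal subgradient* of a function $q$ at $x$ if $q(x+d)\ge q(x)+y^Td-C|d|^2$ for some $C$ and all small $d$. We shall use the following fact [7, Section 1.7]: a finite lower semicontinuous function on a connected open set is constant if it has no nonzero proximal subgradient.

**Theorem 2.**

Let $\gamma\in(\frac12,1)$.

(i) If $q_\gamma=h(\cdot,z)$ for some $z>0$, and the support of every $\eta^Tx$ is an interval, then $\gamma$ is fully covered.

(ii) If $\gamma$ is covered, then $q_\gamma=h(\cdot,z)$ for some $z$.

Proof: (i) Let $x$ solve $P5(\gamma)$ and put $\alpha=1/s(x,z)$. By Property 1, the objectives of $P5(\gamma)$ and $PF(\alpha)$ are concave and have the same gradient at $x$. So $x$ solves $PF(\alpha)$.

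Now let $x$ solve $P4(\beta)$ with value $\gamma$. Then $c^Tx-q_\gamma(x)\ge\beta$. A point $x'$ with $c^Tx'-q_\gamma(x')>\beta$ would have $\Pr\{\xi^Tx'\ge\beta\}>\gamma$, by the assumption on supports. Hence $x$ solves $P5(\gamma)$.

(ii) Let $y$ be a proximal subgradient of $q=q_\gamma$ at $x\ne0$. By homogeneity, $y^Tx=q(x)$.

We first build a test instance. Take $v\ne0$ and a simplicial cone $\mathcal N$ with $v$ in its interior. Denoting the polar cone by $\mathcal N^\circ$, set

$$c=y+v,\qquad X=\{x+d: d\in\mathcal N^\circ,\ v^Td\ge-\epsilon\},\qquad\beta=c^Tx-q(x).\tag{3}$$

On $\mathcal N^\circ$, $v^Td$ is at most a negative multiple of $|d|$. Thus for small $\epsilon>0$ the simplex $X$ misses the origin, and at its points other than $x$,

$$c^T(x+d)-q(x+d)\le\beta+v^Td+C|d|^2<\beta .$$

So $x$ is the unique solution of both $P5(\gamma)$ and $P4(\beta)$, and the latter has value $\gamma$. The normal cone of $X$ at $x$ is $\mathcal N$. Writing $\mu(s)=\nabla\Lambda(sx)$, coverage gives $y+v-\mu(s)\in\mathcal N$ for some $s>0$.

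Let $s_0$ satisfy $x^T\mu(s_0)=q(x)$. We claim that $y=\mu(s_0)$. Otherwise $e=\mu(s_0)-y$ is nonzero and orthogonal to $x$. Take $v=e/2+\delta x$ with small $\delta>0$, and $\mathcal N\subset\{w:w^Tx\ge0\}$. Then $x^T\mu(s)\le q(x)+\delta|x|^2$, so $s$ stays in a compact interval on which $\mu$ is continuous. Shrink $\mathcal N$ to the ray through $v$, and then let $\delta\to0$. In the limit, $y+e/2-\mu(s)$ is a nonnegative multiple of $e$ for some $s$. Multiplication by $x^T$ gives $s=s_0$. The vector is then $-e/2$, a contradiction.

Finally, $k(x)=R_x(q(x))$ is finite and lower semicontinuous, and $q(x)=h(x,k(x))$. If $\zeta$ is a proximal subgradient of $k$ at $x$, then $\nabla_xh+h_z\zeta$ is one of $q$, because $h$ is smooth and increasing in $z$. The claim and Property 1 give $\zeta=0$. Since $R^n\setminus\{0\}$ is connected, $k$ is constant. □

**Corollary.**

Assume that $q_\gamma=h(\cdot,z)$, $z>0$, and that $q_\gamma/\sigma$ is not constant. Then for some $c$ and $X$ the solution of $P5(\gamma)$ is unique and is not mean-variance efficient.

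Proof: By homogeneity, there is a point $x$ at which $y=\nabla q_\gamma(x)$ is not parallel to $Vx$. Use (3) with $v=-y$ and $-Vx\notin\mathcal N$. Then $c=0$, and $x$ does not minimize the variance on $X$. □

## 4. A Family of Laws on the Line.

By Theorem 2, we need marginals whose tail probabilities are, outside a small window, one common function of $R$. To be marginals of a single law, they must also satisfy the moment conditions for the Radon transform (Helgason [11]). We shall construct them as a power series whose $j$-th term has about $2j$ vanishing moments. The main difficulty is to impose these conditions with a bound independent of $j$.

Fix $\kappa\ge2$, an integer $N\ge2$, and $0<a<b<\frac12$. The *window* is the set $a\le|t|\le b$. In this section $Y$ has density $\pi(t)$ proportional to $(1-t^2)^{\kappa-1}$ on $[-1,1]$, and

$$H(t)=\Pr\{Y>t\},\qquad M=e^K,\qquad u=1-|t|,\qquad s(t)=(K')^{-1}(t).$$

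Constants $C$ do not depend on $j$, $s$ or $t$.

Under the tilt $s>0$, the variable $s(1-Y)$ has density proportional to $v^{\kappa-1}(1-v/2s)_+^{\kappa-1}e^{-v}$. Comparison with the gamma density gives, for $t\ge0$ and $s=s(t)$,

$$M(s)\asymp e^s(1+s)^{-\kappa},\qquad su=\kappa+O(u),\qquad 1+s\asymp 1/u,\qquad K''(s)\asymp u^2 .\tag{4}$$

On the strip $|\operatorname{Im}s|<1$ we also have $\operatorname{Re}M(s)\ge M(\operatorname{Re}s)\cos1\ge M(|s|)/C$.

The equation $\Gamma(\kappa+\zeta)=\Gamma(\kappa)\kappa^\zeta$ has at most countably many roots. Choose $p>2N$ which is not the real part of any of them. We use two complex Banach spaces:

- $\mathcal E$ consists of odd continuous $m$ on $[-1,1]$, with norm $\|m\|=\sup|m(t)|u^{-p}$.
- $\mathcal F$ consists of even holomorphic $f$ on the strip with $f(0)=0$, with norm $\|f\|=\sup(1+|s|)^{p-1}|f(s)|$.

Define

$$Lw(s)=\frac{s}{M(s)}\int_{-1}^1e^{st}w(t)\,dt,\qquad Bf(t)=\frac{f(s(t))}{s(t)} .$$

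By (4), $B:\mathcal F\to\mathcal E$ is bounded. A law on $[-1,1]$ with tail function $H+w$ has moment generating function $M(1+Lw)$.

**Property 3.**

For $f$ in a small ball of $\mathcal F$ there is an odd function $\tau_f$ on $(-1,1)$ with the following properties.

(i) $|\tau_f(t)-t|\le C\|f\|u^p$. If $M(1+f)$ is the moment generating function of an atomless law with support $[-1,1]$, then the function $R$ of that law is $R(\tau_f(t))$.

(ii) The map $\Psi(f)=(H\circ\tau_f-H)/\pi$ is bounded and holomorphic with values in $\mathcal E$. It preserves real functions, $\Psi(0)=0$, and $\Psi'(0)=B$.

(iii) Extended by zero, the functions $\pi\Psi(f)$ are uniformly bounded in $C^N(R)$.

Proof: Fix $t$ and $s=s(t)$. Since $|Y-t|\le2$, expanding $\log E_se^{\zeta(Y-t)}$ gives

$$K(s+\zeta)=K(s)+t\zeta+K''(s)\big(\zeta^2/2+O(|\zeta|^3)\big)$$

on a fixed small disc, uniformly in $t$. There $\ell(s+\zeta)=\log(1+f(s+\zeta))$ is $O(\|f\|u^{p-1})$, and hence $O(\|f\|K''(s))$.

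Let $t'$ be complex, $|t'-t|\le\delta u^2$, and $\|f\|\le\delta$. For small $\delta$, Rouché's theorem shows that

$$\zeta\mapsto(s+\zeta)t'-(K+\ell)(s+\zeta)$$

has exactly one critical point in a fixed smaller disc, and that this point is $O(\delta)$. The critical value $I_f(t')$ is holomorphic in $(t',f)$. By stationarity, its derivative in $t'$ is $s+\zeta$, and its derivative in the direction $g\in\mathcal F$ is $-g/(1+f)$ evaluated at $s+\zeta$. Therefore $I_f-I=O(\|f\|u^{p-1})$.

Near $0$, $I_f$ is even and vanishes at $0$. By Schwarz's lemma, $R_f(t')=t'(2I_f(t')/t'^2)^{1/2}$ is holomorphic and within $O(\|f\|)$ of $R$. Since $R'(0)>0$, we can solve $R(\tau)=R_f(t')$ on a fixed neighborhood of $0$.

For $t$ outside that neighborhood, $|s|\asymp1/u$. After reducing $\delta$, $I'$ stays within $|s|/2$ of $s$ on the disc about $t$, and we can solve $I(\tau)=I_f(t')$.

With $\delta$ reduced once more, both cases give a holomorphic $\tau_f(t')$ within $C\|f\|u^p$ of $t'$. The local solutions agree by uniqueness, which also gives oddness and reality. For an actual law the critical point is the maximizer defining its function $I$. This proves (i).

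On these discs $|H'|\le C\pi(t)$, so $|H\circ\tau_f-H|\le C\|f\|\pi(t)u^p$. Thus $\Psi$ is bounded and pointwise holomorphic, hence holomorphic. The derivative of $\tau_f$ at $f=0$ is $-B$, which gives $\Psi'(0)=B$. By Cauchy's estimate, the $i$-th derivative of $\pi\Psi(f)$ is $O(u^{p-2i})$. Since $p>2N$, (iii) follows. □

The next property is the central step. The correction $\psi$ may be exponentially large in $j$, but the transform $Lw$ stays bounded, and only that transform enters $\Psi$.

**Property 4.**

For every $j\ge1$ and every real $d\in\mathcal E$ there are a real $m\in\mathcal E$ and a real odd $C^N$ function $\psi$, supported in the window, such that $w=\pi m+\psi$ satisfies:

(i) $m-BLw=d$;

(ii) $w$ is orthogonal to all polynomials of degree less than $2j$;

(iii) $\|m\|+\|Lw\|\le C\|d\|$ and $\|\psi\|_{C^N}\le C^j\|d\|$.

Proof: *The equation near $t=\pm1$.* Put $Tm=BL(\pi m)$, so that $Tm(t)=E_{s(t)}m(Y)$. We first find a bounded operator $G$ on $\mathcal E$ such that

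$$|d-Gd+TGd|\le C\|d\|u^{p+1}.\tag{5}$$

Let $U$ have the gamma law with shape $\kappa$ and mean $1$. By (4), for $t=1-u$ near $1$, the tilted density of $(1-Y)/u$ differs from that of $U$ by at most $Cu(1+v)v^{\kappa-1}e^{-\kappa v/2}$. Consider the limiting equation

$$\mu(u)-E\mu(uU)=d(1-u),\qquad u>0,$$

with the right side taken as zero for $u>1$. For $\mu(u)u^{-p}$, as a function of $\log u$, this is a convolution equation. Its kernel is integrable, and the Fourier transform of the kernel takes the values $EU^{\zeta}=\Gamma(\kappa+\zeta)/(\Gamma(\kappa)\kappa^\zeta)$, $\operatorname{Re}\zeta=p$. None of them equals $1$.

Wiener's lemma states that in this situation the identity minus the convolution is invertible on bounded continuous functions. We obtain a solution, linear in $d$, with $|\mu(u)|\le C\|d\|u^p$. Let $Gd$ be the odd function with $Gd(1-u)=\min(1,2-2u)\mu(u)$ for $0\le u\le1$. The density comparison gives (5) for small $u$, since the range $uv>\frac12$ has exponentially small weight. For the other $u$, (5) follows from boundedness.

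*Moving moments into the window.* Let $P_i$ be the orthonormal polynomials, with positive leading coefficients, for the Jacobi weight

$$\Omega(y)=\big((y-a^2)(b^2-y)\big)_+^{N+1}.$$

Define

$$m^{[i]}=\int_0^1tP_i(t^2)\pi(t)m(t)\,dt,\qquad \Pi_jm(t)=2\operatorname{sign}(t)\,\Omega(t^2)\sum_{i<j}m^{[i]}P_i(t^2).$$

Then $\Pi_jm$ is supported in the window, and $\pi m-\Pi_jm$ satisfies (ii). The leading coefficients of the $P_i$ grow at most geometrically, and their zeros lie in $(0,\frac14)$. Hence $\|\Pi_jm\|_{C^N}\le C^j\|m\|$. Comparing linear factors, we also find that for $0\le t\le1$ and $\bar t=\max(t,\frac34)$,

$$|P_i(t^2)|\le P_i(\bar t^{\,2})\le P_i(1)\le\min\{3^iP_i(\tfrac9{16}),\ 2^{-i}P_i(2)\}.\tag{6}$$

By Rodrigues' formula and integration by parts, $\int y^kP_i\Omega\,dy\ge0$ for all $i$ and $k$. Consequently

$$S_s(y)=\frac{\sinh(s\sqrt y)}{s\sqrt y}=\sum_ic_i(s)P_i(y),$$

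where each $c_i$ is a power series with nonnegative coefficients. Positivity and (6) justify the rearrangement. With $\rho=|s|$, (6) shows that the sum of $|c_i(s)P_i(t^2)|$ is

- at most $S_\rho(\bar t^{\,2})\le Ce^{\rho\bar t}/(1+\rho)$ when taken over all $i$;
- at most $3^je^{3\rho/4}$ when taken over $i<j$;
- at most $2^{-j}e^{2\rho}$ when taken over $i\ge j$.

Put $A_jm=L\Pi_jm$ and $D_jm=L(\pi m-\Pi_jm)$. These equal $2s^2/M(s)$ times the sums of $c_i(s)m^{[i]}$ over $i<j$ and over $i\ge j$, respectively. Suppose that $|m|\le u^q$, where $q=p$ or $p+1$. Integrating the three bounds and using (4), we get on the strip

$$|A_jm|+|D_jm|\le C\rho^2(1+\rho)^{-q-1},\tag{7}$$

$$|A_jm|\le C\rho^23^je^{-\rho/5},\qquad|D_jm|\le C\rho^22^{-j}e^{2\rho}.\tag{8}$$

*Two corrections.* Assume $\|d\|=1$ and put $m'=Gd$. The error left by the pair $(m',-\Pi_jm')$ in (i) is

$$e=d-m'+BD_jm'=(d-m'+Tm')-BA_jm' .$$

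Apply (5), together with (7) where $|s(t)|\le20j$ and (8) elsewhere. This gives

$$|e|\le Cu^p\min(1,ju).$$

For an integer $J\ge j$, take

$$m=m'+e,\qquad\psi=-\Pi_jm'-\Pi_Je .$$

Then (ii) holds, $Lw=D_jm'+D_Je$ is bounded by (7), and $m-BLw=d-BD_Je$.

Where $|s(t)|\ge J/10$, (7) with $q=p+1$ gives $|BD_Je|\le Cju^{p+1}\le C(j/J)u^p$. Elsewhere $u\ge1/(CJ)$, and (8) gives $|BD_Je|\le CJ2^{-J}e^{J/5}\le Cu^p/J$.

Choose $J$ to be a large fixed multiple of $j$. Then (iii) holds, and the remaining error has norm at most $\frac12$. Repeating the construction on successive errors and summing the geometric series proves the property. □

**Theorem 5.**

There are real odd $C^N$ functions $w_1,w_2,\dots$, vanishing outside $[-1,1]$, such that:

(i) $\|w_j\|_{C^N}\le C^j$.

(ii) $\int tw_1\,dt\ne0$, and for $j\ge2$, $w_j$ is orthogonal to all polynomials of degree less than $2j$.

(iii) Let $\lambda$ be real and small. Suppose that $Y_\lambda$ has support $[-1,1]$ and tail function $H+\sum\lambda^jw_j$, and denote its function $R$ by $R_\lambda$. If $R_\lambda(t)=R(\tau)$, then $|t-\tau|\le C|\lambda|$. If moreover $t$ is outside the window, then $\Pr\{Y_\lambda>t\}=H(\tau)$.

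Proof: Choose a smooth odd $\psi_0$, supported in the window, with $\int t\psi_0\,dt\ne0$. Apply Property 4 with $j=1$ and $d=BL\psi_0$, and add $\psi_0$ to the result. We obtain $w_1=\pi m_1+\psi_1$ with $m_1=BLw_1$ and $\int tw_1\,dt\ne0$. Put $f_1=Lw_1$.

By Property 3, $\Psi(f)=Bf+\sum_{k\ge2}\Psi_k(f,\dots,f)$, where $\Psi_k$ is multilinear with norm at most $C^k$. For $j\ge2$, let $d_j$ be the coefficient of $\lambda^j$ in $(\Psi-B)(\sum_{i<j}\lambda^if_i)$. Apply Property 4 to $j$ and $d_j$, obtaining $w_j=\pi m_j+\psi_j$, and put $f_j=Lw_j$. This gives (ii).

By induction, $\|f_j\|$ and $\|d_j\|$ are bounded by the Taylor coefficients of the solution $y(\lambda)$, $y(0)=0$, of

$$y=\|f_1\|\lambda+C\sum_{k\ge2}(Cy)^k .$$

The implicit function theorem shows that $y$ is analytic at $0$. Hence $\|f_j\|$, $\|d_j\|$ and $\|\psi_j\|_{C^N}$ grow at most geometrically. For small complex $\lambda$, the series $f=\sum\lambda^jf_j$ therefore converges, and $\sum\lambda^jm_j=\Psi(f)$. Property 3(iii) and Cauchy's estimate in $\lambda$ give $\|\pi m_j\|_{C^N}\le C^j$. This proves (i).

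The moment generating function of $Y_\lambda$ is $M(1+f)$, so $\tau=\tau_f(t)$ and $|t-\tau|\le C|\lambda|$. Outside the window the tail function of $Y_\lambda$ is $H+\pi\Psi(f)=H\circ\tau_f$. □

## 5. The Non-Elliptical Example.

**Theorem 6.**

Let $n\ge2$ and $\frac12<\gamma_1<\gamma_2<1$. There is a random vector $\eta$ in $R^n$, with a continuous, even, log-concave density whose support is the unit ball, such that:

(i) $\eta$ is not elliptical.

(ii) Every $\gamma\in(\frac12,1)\setminus(\gamma_1,\gamma_2)$ is fully covered.

(iii) For all but finitely many of these $\gamma$, there are $c$ and $X$ for which the solution of $P5(\gamma)$ is unique and is not mean-variance efficient.

Proof: Let $g_0(y)$ be the density on $R^n$ proportional to $(1-|y|^2)_+^k$. Its marginal in every unit direction is $\pi$, with $\kappa=k+(n+1)/2$. Take the integer $k\ge1$ so large that the $\gamma_2$-quantile of $\pi$ is below $\frac12$. Choose $a<b$ strictly between its $\gamma_1$- and $\gamma_2$-quantiles. Apply Theorem 5 with $N=n+k+3$.

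The function $\phi_j(\zeta)=-\int e^{i\zeta t}w_j'(t)\,dt$ is even and entire, and vanishes to order at least $2j$ at $0$. Therefore

$$\hat g_j(\omega)=\Big(\frac{\omega_1^2}{\omega^T\omega}\Big)^j\phi_j\big(\sqrt{\omega^T\omega}\big)\tag{9}$$

is entire in $n$ complex variables. Since $|\operatorname{Im}\sqrt{\omega^T\omega}|\le|\operatorname{Im}\omega|$, it is bounded by a polynomial in $|\omega|$ times $e^{|\operatorname{Im}\omega|}$. By the Paley–Wiener–Schwartz theorem [12, Theorem 7.3.1], such a function is the Fourier transform of a distribution $g_j$ supported in the unit ball.

For real $\omega$, $|\hat g_j(\omega)|\le C^j(1+|\omega|)^{1-N}$. So $g_j$ is a real even function with $\|g_j\|_{C^{k+1}}\le C^j$ and integral zero.

For small $\epsilon>0$ put

$$g=g_0+\sum_{j\ge1}\epsilon^jg_j .$$

Inside the ball write $g=g_0(1+v)$ and $\delta=1-|y|^2$. The perturbation and its first $k+1$ derivatives vanish on the sphere. Hence

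$$|v|\le C\epsilon\delta,\qquad|\nabla v|\le C\epsilon,\qquad|\nabla^2v|\le C\epsilon/\delta .$$

The eigenvalues of $-\nabla^2\log g_0$ are at least $2k/\delta$. Thus for small $\epsilon$, $g$ is a log-concave probability density, positive in the open ball. Let $\eta$ have this density; (1) and (2) clearly hold. By (9), for every unit vector $x$,

$$\eta^Tx\ \text{ has the law of }Y_\lambda,\qquad\lambda=\epsilon x_1^2 .$$

(i) By Theorem 5(ii), the variance of $Y_\lambda$ is $EY^2+2\lambda\int tw_1\,dt$. So $\eta_1$ and $\eta_2$ have the same support $[-1,1]$ but different variances. Their standardized laws therefore differ.

(ii) Let $\tau$ be the $\gamma$-quantile of $\pi$, and $z=R(\tau)>0$. For a unit vector $x$, Theorem 5(iii) places $t=h(x,z)$ within $C\epsilon$ of $\tau$. For small $\epsilon$, uniformly in $x$ and in $\gamma\notin(\gamma_1,\gamma_2)$, this point lies outside the window. Hence $\Pr\{\eta^Tx>t\}=H(\tau)=1-\gamma$. Since the marginal density is positive on $(-1,1)$, $q_\gamma(x)=h(x,z)$. Homogeneity extends this to all $x\neq0$, and Theorem 2(i) applies.

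(iii) Let $e_1,e_2$ be the first two coordinate vectors. The function

$$z\mapsto h(e_1,z)/\sigma(e_1)-h(e_2,z)/\sigma(e_2)$$

is analytic on the line and has nonzero limits at $\pm\infty$. It thus has finitely many zeros. At every other value of $z$ arising in (ii), the Corollary to Theorem 2 applies. □

## 6. Relationships between Coverage and Ellipticity.

To show that some interval must be omitted, we need an auxiliary comparison on the line. Subscripts distinguish the functions of Section 2 belonging to two variables.

**Property 7.**

Let $Y_1,Y_2$ be as in Section 2. If $R_1(Y_1)$ and $R_2(Y_2)$ have the same law, then $Y_2$ has the law of $aY_1$ for some $a>0$.

Proof: Let $Z$ have the common law $P$, and take $Y_i=h_i(Z)$. Let $Q_i^z$, with expectation $E_i^z$, be the law of $Z$ after $Y_i$ is tilted to have mean $h_i(z)$. Denote the tilt by $s_i(z)$.

The relative entropy of $Q_i^z$ is $z^2/2$, so Gibbs' inequality gives $E_i^zF\le z^2/2+\log Ee^F$. It follows that $E_i^z|Y_j|$ is locally bounded in $z$, and that $I_j(E_i^zY_j)\le z^2/2$. Therefore

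$$E_i^zY_i=h_i(z),\qquad E_i^zY_j\le h_j(z)\quad(z\ge0),\tag{10}$$

with the inequality reversed for $z\le0$. Put $d=h_2-ah_1$ and $\varrho=h_2/h_1$, extended continuously at $0$.

*It suffices that some $d$ with $a>0$ attain a global extremum.* By (10), $d(z)$ lies between $E_1^zd(Z)$ and $E_2^zd(Z)$. At an extremum this forces $d(Z)$ to be almost surely constant. The constant is its mean, zero.

*It also suffices that $\varrho$ attain a global extremum.* By symmetry let it be a maximum $a$, attained at $z$. Then $Zd(Z)\le0$. If $z>0$, then with $s=s_2(z)$,

$$0=d(z)\le E_2^zd(Z)=e^{-K_2(s)}E[(e^{sY_2}-1)d(Z)]\le0,$$

so $d(Z)=0$. The case $z<0$ follows by reflection. If $z=0$, then $|Y_2|\le a|Y_1|$ and $EY_2^2=a^2EY_1^2$, with the same conclusion.

*The ratio $\varrho$ has limits $a_\pm\in[0,\infty]$ at $\pm\infty$.* We treat $+\infty$. The claim is clear if some $h_i$ is bounded above. Otherwise $z^2/(2h_i(z))$ increases to $s_i(\infty)$, which settles the case $s_1(\infty)<\infty$. Assume then that $s_1\to\infty$.

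For either variable put $r=z^2/2$ and $v(z)=s^2K''(s)=dr/d\log s$. Let $\nu(dw)=e^{w^2/2}P(dw)$; this is Shtarkov's maximized likelihood measure [19]. Then $Q^z$ has density $e^{-D(w,z)}$ relative to $\nu$, where

$$D(w,z)=\tfrac12(w^2-z^2)-s(z)(h(w)-h(z))\ge0 .$$

Since $dh=dr/s$, we have $D(w,z)\le\frac12(w^2-z^2)\log(s(w)/s(z))$ for $w>z>0$. For $0<b<z<w$,

$$Q^z\{Z<b\}\le\frac{4v(z)}{(z^2-b^2)^2},\qquad Q^z\{Z>w\}\le\frac{16v(z)}{(w^2-z^2)^2}+e^{-(w^2-z^2)/4}.\tag{11}$$

The first bound is Chebyshev's inequality. For the second, use Chernoff's bound $e^{-D(w,z)}$ if $D(w,z)\ge(w^2-z^2)/4$, and Chebyshev's inequality otherwise.

As $\log s_1\to\infty$ while $-1/r$ stays bounded, $\liminf v_1/r^2=0$. Given $0<\epsilon<\frac12$, put $\delta=\epsilon^3$. By (11) there are arbitrarily distant intervals $W=[z',z'\sqrt{1+\delta}]$ with $\nu(W)\ge1-\delta$. Set $b=z'\sqrt{1-\epsilon}$.

For each $i$, some $z_i\in W$ satisfies $Q_i^{z_i}\{Z\ge b\}\ge1-\epsilon$. Indeed, write $\Delta$ for increments over $W$. If $\Delta r\,\Delta\log s_i\le\delta$, then $Q_i^{z'}(W)\ge e^{-\delta}(1-\delta)$. Otherwise the mean value theorem gives $z_i$ with $v_i(z_i)\le\delta z'^4/4$, and (11) applies.

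Because $h_i(z)/z^2$ decreases, $h_i(z_i)\le(1+O(\epsilon))h_i(b)$. Conditional means increase with the tilt. Hence, along a sequence with $\epsilon\to0$ and $b\to\infty$,

$$\sup_{0<w<b}E_i^w[Y_i\mid Z\ge b]\le(1+o(1))h_i(b),\qquad i=1,2.\tag{12}$$

Start at $z\in(0,b)$ the Markov chain with transition laws $Q_i^w$, and stop it when it leaves $(0,b)$. Each step exits with probability at least $P\{Z\ge b\}>0$, so the expected duration is finite. By (10), $h_i$ is a martingale and $h_j$ a supermartingale along the chain. Their increments have bounded conditional absolute means, so optional stopping applies.

Let $\chi$ be the probability of exit at the top. Using (12), we obtain

$$h_i(z)\le\chi(1+o(1))h_i(b),\qquad h_j(z)\ge\chi h_j(b)+E[Y_j\mid Z\le0].$$

Pass to a subsequence with $\varrho(b)\to a\in[0,\infty]$. The two choices of $(i,j)$ give $h_2+C\ge ah_1$ and $h_1+C\ge h_2/a$ on $(0,\infty)$. Thus $0<a<\infty$ and $\varrho\to a$.

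*Conclusion.* If $a_+=a_-$, then $\varrho$ attains an extremum. Suppose that $a_+\ne a_-$. If both $h_i$ are bounded at one end, say $-\infty$, take $a=a_-$. Then $d(-\infty)=d(0)=0$, and $d$ has an extended real limit at $+\infty$, so it attains an extremum. Otherwise take $a$ strictly between $a_-$ and $a_+$. Then $d$ has the same infinite limit at both ends, and again attains an extremum. □

**Theorem 8.**

Assume (1) and (2). If the covered levels are dense in $(\frac12,1)$, then $\eta$ is elliptical. If $\eta$ is elliptical, every level is fully covered.

Proof: Put $Z_x=R_x(\eta^Tx)$. By Theorem 2(ii), its $\gamma$-quantile does not depend on $x$ for a dense set of $\gamma\in(\frac12,1)$. Since $Z_{-x}=-Z_x$, its whole law does not depend on $x$. Property 7 then shows that $\eta$ is elliptical.

Conversely, let $\eta^Tx$ have the law of $\sigma(x)Y$ for every $x$. As a marginal of a spherical law in dimension at least two, $Y$ is symmetric and its support is an interval. Its $\gamma$-quantile $t$ is positive, and $q_\gamma=t\sigma=h(\cdot,R(t))$. Theorem 2(i) applies. □

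Theorems 6 and 8 together give:

**Corollary.**

Let $n\ge2$ and $\mathcal L\subset(\frac12,1)$. A non-elliptical law on $R^n$ satisfying (1) and (2), for which all levels in $\mathcal L$ are covered, exists if and only if $\mathcal L$ is not dense in $(\frac12,1)$. The same is true with "fully covered" in place of "covered".
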